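# Privacy Auditing at a Random Training Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc privacy audits often compare records that appeared before a model's training cutoff with records that appeared after it. Temporal drift confounds this comparison, and existing corrections rely on a fitted model of the shift. We show that no such model is needed if the cutoff is uniformly random and independent of the data, and if training sees which records have arrived but not when. Our one assumption on the $n$ records is that their contents reveal at most $I$ nats per record about their arrival times. Drift and dependence are otherwise arbitrary.

Under these conditions, any One-Run audit becomes a finite-sample valid Zero-Run audit when it is applied to nested windows around the cutoff. The resulting test detects a constant violation of pure differential privacy (DP) even when $I$ is a small multiple of $\log n$. For $(\varepsilon,\delta)$-DP with $\delta\le 1/n$, it tolerates $I$ of order $\log\min\{n,\log(1/\delta)\}$, and no audit tolerates a larger order on a randomized-response benchmark. For independent arrival times, we determine the optimal asymptotic power against releases of independent scores exactly: drift costs the same as composition with a $(0,I/\log n)$-DP mechanism.

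## 1 Introduction

A privacy audit turns a successful membership inference attack (MIA) into a lower bound on an algorithm's privacy parameters. One-Run audits [2, 3] do this rigorously, but the auditor must randomize the training set. An outside party examining a deployed model cannot.

Cebere, Even, Bleistein and Bellet [1] formalize the observational alternative, *Zero-Run* auditing. They correct for the shift between members and non-members using the propensity score, the probability of membership given a record's content. Their finite-sample guarantees need i.i.d. records and conservative propensity bounds, which they note cannot in general be certified. Later methods also depend on a fitted model, either of the propensity [7] or of the attack scores [8].

These requirements are hardest to meet for language models, where membership is usually defined by a date. Content drifts enough for classifiers that never see the model to outperform published attacks [4]. Records also arrive in threads and bursts. Moreover, the audited model may recognize temporal cues that the auditor's classifier misses.

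We ask how much information about time the records can carry before auditing becomes impossible. One bit per record can reveal membership at a cutoff chosen in advance. At a *random* cutoff, however, drift must imitate leakage separately at every time scale, and there are about $\log n$ scales. This gap is enough to audit without modelling the drift.

**Contributions.** Throughout, the cutoff is uniform and independent of the data, the algorithm receives the set of arrived records, and the contents reveal at most $I$ nats per record about the arrival times (Section 3).

1. **Auditing under arbitrary drift and dependence (Section 4).** We run any One-Run audit on dyadic windows and add up the evidence per record. For a private algorithm, the expected total is at most $I+O(1)$. A constant violation of pure DP gives a total of order $\log n$.
2. **A sharp correction for independent arrivals (Section 5).** We sample records in roughly inverse proportion to their distance from the cutoff. Drift then changes $\delta$ to $\delta+\kappa-\delta\kappa$, where $\kappa$ is asymptotically $I/\log n$.
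3. **Matching limits for all audits (Section 6).** On a benchmark that releases independent scores, the second correction is optimal, including its constant. If the scores have bounded likelihood ratios and $\delta\le1/n$, the first is optimal in order.

The table gives the largest budget $I$ at which a level-$p$ audit can have power tending to one against such a benchmark. Here $\varepsilon>0$ is fixed, and $\Delta>0$ is the benchmark's true value of $\delta$ at that $\varepsilon$.

| Arrival times | $\delta=0$ | $\delta=n^{-a}$, $a\ge1$ |
|---|---|---|
| Arbitrarily dependent | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| Independent | $(p\Delta+o(1))\log n$ | $(p\Delta+o(1))\log n$ |

## 2 Background on Differential Privacy and Privacy Auditing

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP [10] if
$$\mathbb P(\mathcal A(C)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(C')\in E)+\delta$$
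for every event $E$ and all datasets $C,C'$ that differ by adding or removing one record. Pure DP is the case $\delta=0$. Logarithms are natural.

**One-Run Auditing.** Fix disjoint sets of records $C$ and $J$. Draw independent fair bits $(S_i)_{i\in J}$ and let $\theta=\mathcal A(C\cup\{i\in J:S_i=1\})$. A *One-Run p-value* for a privacy hypothesis $\mathcal H$ is a function $P(\theta,J,(S_i)_{i\in J})\in[0,1]$ such that $\mathbb P(P\le u)\le u$ for all $u$, all $C,J$, and every $\mathcal A$ satisfying $\mathcal H$. The audits of [2, 3] provide examples.

We need a version that allows biased bits and has the sharp constant in front of $\delta$. Fix $c>e^\varepsilon$ and define
$$\lambda=\frac{\log c-\varepsilon}{1+c},\qquad \Pi_\beta(v)=\min\Big\{1,\frac{e^\lambda\beta+\lambda^{-1}e^{-\lambda v}}{v}\Big\}\quad(v>0),$$
with $\Pi_\beta(v)=1$ for $v\le0$.

**Lemma 2.1 (Tail bound).** *Let $(S_i,B_i)_{i\in[n]}$ be independent pairs of bits, indicating membership and selection for the audit. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let the flags $g\in\{0,1\}^n$ be a post-processing of $\mathcal A(\{i:S_i=1\})$. Put*
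$$N_1=\sum_iB_ig_iS_i,\qquad N_0=\sum_iB_ig_i(1-S_i),\qquad W=N_1-cN_0.$$
*Write $a_i=\mathbb P(B_i=1,S_i=1)$ and $b_i=\mathbb P(B_i=1,S_i=0)$. Then $\mathbb P(W\ge v)\le\Pi_\beta(v)$ for every $v$, where*
$$\beta=\sum_i\big[\delta a_i+(1-\delta)(a_i-b_i)_+\big].$$

Since $\Pi_\beta$ is continuous and non-increasing, $\Pi_\beta(W)$ is a p-value. Taking $B_i=\mathbf 1\{i\in J\}$ gives the One-Run p-value $\Pi_{\delta|J|/2}(W)$. Proofs are in the appendices.

## 3 The Cutoff Auditing Framework

**Observational Study.** A corpus consists of $n$ records, identified with their indices. We condition on their contents, on all other training data, and on any prior knowledge built into the algorithm or the attack. Given these, the arrival times $T=(T_1,\dots,T_n)\in[0,1]^n$ have an unknown law $\nu$. Let $C_t=\{i:T_i\le t\}$.

**Assumption 3.1 (Random cutoff).** The cutoff $\tau$ is uniform on $[0,1]$, independent of $T$ and of everything conditioned on. The release is $\theta=\mathcal A_\tau(C_\tau)$.

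The algorithm may know its cutoff. The null hypothesis is that every $\mathcal A_t$ satisfies $\mathcal H$. The auditor observes $(\tau,T,\theta)$ and sets $S_i=\mathbf 1\{T_i\le\tau\}$. The MIA computes its flags from $\theta$, $\tau$ and the contents, without using $T$.

A filter that keeps or drops each record according to its own content preserves DP and can be absorbed into $\mathcal A_\tau$. The auditor therefore need not know which pre-cutoff records passed such a filter.

**Assumption 3.2 (Dating budget).** $\mathrm{KL}(\nu\,\|\,\mathrm{Unif}[0,1]^n)\le nI$.

Let $\mathcal N(I)$ be the set of these laws, and $\mathcal N_{\rm ind}(I)$ the product laws among them. An audit is *$p$-valid* over a class if it rejects with probability at most $p$ for every law in the class and every algorithm satisfying the null. This probability includes the draw of $\tau$.

For example, suppose each record reveals which of $K$ equal periods it comes from, and nothing else. Then $I=\log K$, although every record outside the period containing $\tau$ has propensity 0 or 1. The same budget also covers discontinuous and rapidly oscillating drifts.

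**Remark 3.3 (Ranks suffice).** Suppose the arrival *order* has entropy at least $\log n!-nI$, and the number of training records is independent of it and uniform on $\{0,\dots,n\}$. The auditor can sort $n+1$ uniform variables and assign them, in order, to the records and the cutoff. Both assumptions then hold. A budget $I=\kappa\log n$ thus allows the contents to reveal about a fraction $\kappa$ of the entire chronology.

**Measuring Power.** We evaluate power when $T$ is uniform, while requiring validity over the whole class. An attack has *rates* $(\alpha_1,\alpha_0)$ if the fractions of members and non-members that it flags then converge in probability to $\alpha_1$ and $\alpha_0$. This definition applies to any algorithm.

For optimality statements we use a *benchmark* that releases independent real scores $Y_i\sim R_{S_i}$. It is $(\varepsilon,\delta)$-DP exactly when $\delta\ge\Delta$, where
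$$\Delta=\max_{s\in\{0,1\}}\max_E\big[R_s(E)-e^\varepsilon R_{1-s}(E)\big].$$
Reversing time and complementing datasets exchanges members with non-members, so we may assume that $s=1$ attains the maximum. The attack $g_i=\mathbf 1\{Y_i\in E\}$ then has $\alpha_1-e^\varepsilon\alpha_0=\Delta$. On the benchmark, our audits have the same power however the $n$ uniform times are assigned to the records.

## 4 A Multiscale Correction for Arbitrary Dependence

No single window around the cutoff suffices. Suppose contents reveal $T_i$ modulo $2h$ to precision $2h/K$, which costs about $\log K$ nats. An algorithm that ignores its input can then classify all but an $O(1/K)$ fraction of the records within $h$ of the cutoff. We therefore use many windows.

**The Multiscale Audit.** Fix a finite set of widths $\mathcal W\subset\{2^{-j}:j\ge1\}$ and put $m_h=2nh$.

1. ***(Windows)*** For $h\in\mathcal W$, let $J_h=C_{\tau+h}\setminus C_{\tau-h}$.
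2. ***(Uncorrected audits)*** Compute a One-Run p-value $P_h$ on $J_h$, as though membership had been randomized. If $\tau\notin[h,1-h]$, set $P_h=1$.
3. ***(Correction)*** Reject if $V\ge(I+\xi)/p$, where
$$V=\sum_{h\in\mathcal W}\min\Big\{1,\frac{\log(1/P_h)}{m_h}\Big\},\qquad \xi=\sum_{h\in\mathcal W}\frac{\log(1+m_h)}{m_h}.$$

The remainder $\xi$ is below $0.02$ if every $m_h\ge2^{10}$.

**Theorem 4.1 (From One-Run to Zero-Run).** *Under Assumptions 3.1 and 3.2, take any privacy hypothesis and any One-Run p-value for it. If the algorithm satisfies the hypothesis, then*
$$\mathbb E V\le I+\xi .$$
*In particular, the multiscale audit is $p$-valid over $\mathcal N(I)$.*

Each $P_h$ may be badly invalid. The theorem says that all scales draw on one budget for their errors. Real leakage, in contrast, contributes at every scale.

**Theorem 4.2 (Power).** *Fix $\varepsilon\ge0$, let $\delta_n\to0$, and put $y_n=\min\{n,\log(1/\delta_n)\}$, with $y_n=n$ if $\delta_n=0$. Suppose the attack has rates with $\alpha_1>e^\varepsilon\alpha_0$. Use the p-values of Lemma 2.1 for $(\varepsilon,\delta_n)$-DP. There are constants $c$ and $\gamma>0$, depending only on $(\varepsilon,\alpha_1,\alpha_0)$, and widths $\mathcal W_n$, such that $\xi\to0$ and, for uniform $T$,*
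$$\mathbb P(V\ge\gamma\log y_n)\to1 .$$
*The power therefore tends to one for all budgets $I_n\le\frac12p\gamma\log y_n$.*

For pure DP and $I_n=o(\log n)$, the audit thus refutes every $\varepsilon<\log(\alpha_1/\alpha_0)$. This is the bound that the same rates would give in a randomized experiment.

**Remark 4.3 (Unknown budget).** Suppose the content–time pairs are i.i.d. from a fixed law and independent of other side information. Suppose also that the conditional density $f$ of time given content satisfies $\mathbb E\int f\log f<\infty$. Applying Theorem 4.1 conditionally gives $\mathbb EV=O(1)$ with the widths above. The rule $V\ge\sqrt{\log n}$ then has vanishing error, uniformly over $\varepsilon$-DP algorithms, and it still detects the violations in Theorem 4.2. It uses no knowledge of the drift or of its budget.

## 5 A Sharp Correction for Independent Arrivals

Now suppose the $T_i$ are independent with unknown densities $f_i$, so that the budget reads $\frac1n\sum_i\int f_i\log f_i\le I$. The contents remain arbitrary.

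**The Harmonic Audit.** Choose a target sample size $m\le n/e$. Put $L=\log(n/m)$, $r=\tanh(L/2)$, and
$$w(s)=\frac1L\cdot\frac{\pi r\sin\pi s}{1-2r\cos\pi s+r^2}.\tag{1}$$
This is a probability density on $[0,1]$, bounded by $n/m$. It is close to $1/(Ls)$ for $m/n\ll s\ll1$, so it weights all these scales equally.

Select each record independently with probability $\frac mn w(|T_i-\tau|)$. Count the flagged, selected records before the cutoff ($N_1$) and after it ($N_0$), and set $W=N_1-cN_0$.

**Theorem 5.1 (Drift as a $(0,\kappa)$ mechanism).** *Under Assumption 3.1, let the arrival times be independent and let every $\mathcal A_t$ be $(\varepsilon,\delta)$-DP. Then $\Pi_{m(\delta+\kappa-\delta\kappa)}(W)$ is a valid p-value in each of the following cases.*

1. *The law of $T$ belongs to $\mathcal N_{\rm ind}(I)$, $w$ is given by (1), and*
$$\kappa=\frac{I+\log(I+2)+3}{\log(n/m)}.$$
2. *Every $f_i$ is unimodal and at most $\Gamma$, $w$ is uniform on $[0,m/n]$, and $\kappa=\Gamma m/n$.*

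The expression $\delta+\kappa-\delta\kappa$ is the composition correction of [1] for a $(0,\kappa)$-DP shift. There, the shift parameters come from propensity bounds. Here they follow from the sampling design and the budget. The coefficient 1 in front of $I$ comes from Zygmund's inequality for conjugate functions, and Section 6 shows that it cannot be lowered.

**Theorem 5.2 (Power).** *Let $I_n/\log n\to\kappa$ and $\delta_n\to\delta$. Suppose the attack has rates satisfying*
$$p\,(\alpha_1-e^\varepsilon\alpha_0)>\delta+\kappa-\delta\kappa.$$
*With $m=\lceil\log n\rceil$ and $c$ close enough to $e^\varepsilon$, the level-$p$ harmonic audit of $(\varepsilon,\delta_n)$-DP has power tending to one.*

**Remark 5.3 (Gaussian DP).** A $\mu$-GDP algorithm is $(\varepsilon,\delta_\mu(\varepsilon))$-DP, where $\delta_\mu$ is the Gaussian privacy profile [13]. As $\varepsilon\to\infty$, $\log\delta_\mu(\varepsilon)\sim-\varepsilon^2/(2\mu^2)$. For the benchmark $R_s=N(s\mu^\star,1)$ and $0<\mu<\mu^\star$, some $\varepsilon$ therefore has $\delta_\mu(\varepsilon)<p\Delta$. With independent arrivals and $I_n=o(\log n)$, the audit is asymptotically tight in $\mu$.

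## 6 Failure Modes

The limits below apply to every audit, including computationally unbounded ones that see all contents, all timestamps and the whole release. Fix $p\in(0,1)$. Let $\mathrm{Pow}_n(\mathcal N)$ be the supremum of the power against the benchmark among audits of $(\varepsilon,\delta_n)$-DP that are $p$-valid over $\mathcal N$.

**When records carry hidden timestamps.** A drift can spend its budget by dating some records almost exactly during part of the observation period. Under independence, this simple obstruction is the worst one.

**Theorem 6.1 (Exact cost of drift).** *Fix $\varepsilon\ge0$ and any benchmark. Let $\delta_n\to\delta<\Delta$ and $I_n/\log n\to\kappa\in[0,\infty)$. Then*
$$\mathrm{Pow}_n(\mathcal N_{\rm ind}(I_n))\to\min\Big\{1,\frac p{p^\star}\Big\},\qquad p^\star=\min\Big\{1,\frac{\delta+\kappa-\delta\kappa}{\Delta}\Big\},$$
*where the limit is 1 if $p^\star=0$.*

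For $\kappa\ge1$, no audit does asymptotically better than rejecting at random. Some assumption about dating is therefore necessary.

**When arrivals are dependent.** Dependence can place part of the training set in an error-correcting code, which an approximately private algorithm can decode. This explains the loss in Theorem 4.2 when $\delta>0$.

**Theorem 6.2 (Limit under dependence).** *Fix $\varepsilon>0$ and a benchmark whose likelihood ratio is bounded above and away from zero. Let $0\le\delta_n\le1/n$. If $I_n\ge7\log y_n$, then $\mathrm{Pow}_n(\mathcal N(I_n))\to p$.*

For $\Delta>0$, Theorems 4.2 and 6.2 together place the critical budget at $\Theta(\log y_n)$. Dependence costs at most a constant factor for pure DP. For polynomially small $\delta$, it reduces the critical budget exponentially.

## 7 Related Work

**Interventional Privacy Auditing.** Theorem 4.1 uses One-Run audits [2, 3] as black boxes. Lemma 2.1 has the same form as the tail bound of [2]. Its leave-one-out proof is in the spirit of the stability arguments used for DP generalization [23].

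**Observational Privacy Auditing.** The closest work is [1], from which we take the Zero-Run problem and the view of shift as a mechanism. Our results are consistent with its impossibility result for disjoint supports, since a small budget forces some overlap near most cutoffs. The auditor does not have to locate that overlap. PANORAMIA [6] and Tang et al. [7] adjust the attack using a trained discriminator. Yang et al. [8] transport non-member scores under invariance and calibration assumptions. Zhang et al. [5] explain why an MIA proves little when its null distribution cannot be sampled. Meeus et al. [9] propose a narrow window around the training cutoff and evaluate it empirically.

**Regression Discontinuity.** Randomness in the running variable underlies the identification argument of Lee [17], which assumes continuity, and the method of Eckles et al. [18], which uses a known noise law. Ganong and Jäger [19] treat the threshold as random. We use both sources of randomness, with an entropy bound in place of smoothness or a noise model.

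**Techniques.** Sharing a bounded potential among dyadic scales is familiar from selective prediction [20, 21]. Spreading distances over all scales is also used in lower bounds for the greater-than problem [22, 24]. Lemma C.1 is Zygmund's classical argument [14] with constants tracked. Theorem 6.2 builds on the use of codes against approximate DP by Rogers et al. [15] and on stability-based release [16]. The additional difficulty here is to serve every cutoff from one small budget while leaving no visible trace.

## 8 Discussion & Conclusion

**Practical guidelines.** The attack, $c$, the windows and the budget should be fixed before comparing flags with timestamps. To obtain a lower confidence bound, test an increasing grid of values of $\varepsilon$ and stop at the first non-rejection.

At realistic sizes, Theorem 5.1(2) gives the strongest evidence when its shape assumption is credible. As a hypothetical calculation, take $n/\Gamma=10^7$, $m=10^4$ and $c=40$. The counts $N_1=1000$ and $N_0=10$ reject $(3,10^{-5})$-DP with a p-value below $0.02$.

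**Limitations.** This work is theoretical and reports no experiments. Finite-sample validity needs a bound on $I$ or $\Gamma$, which remains an assumption. The guarantee averages over the cutoff, so it does not cover a cutoff aligned with a change in the data. Power requires a cutoff that is sharp and known. Timestamps or ordering information supplied to training must be counted as content and charged to the budget. Under the budget alone, evidence grows only logarithmically in $n$, which Section 6 shows to be unavoidable. The exact constant under dependence remains open.

Within these limits, a single bound on how well the records can be dated replaces the propensity function. For pure DP, it also replaces the independence assumption, at the cost of a constant factor in the tolerable budget.

## References

[1] T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.

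[2] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[3] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. ICML, 2025.

[4] D. Das, J. Zhang, F. Tramèr. Blind baselines beat membership inference attacks for foundation models. 2024.

[5] J. Zhang, D. Das, G. Kamath, F. Tramèr. Membership inference attacks cannot prove that a model was trained on your data. arXiv:2409.19798.

[6] M. Kazmi et al. PANORAMIA: Privacy auditing of machine learning models without retraining. NeurIPS, 2024.

[7] Q. Tang, H. Lautraite, S. Gambs, M. Lécuyer. Privacy leakage or distribution shift? Post-hoc privacy auditing of foundation models. arXiv:2612.30256, 2026.

[8] Y. Yang, G. Pradhan, Q. Chen, S. Kaski, A. Honkela. Shift-aware score transport for privacy auditing without retraining. arXiv:2610.31549, 2026.

[9] M. Meeus et al. SoK: Membership inference attacks on LLMs are rushing nowhere (and how to fix it). SaTML, 2025.

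[10] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[11] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

[12] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.

[13] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[14] A. Zygmund. *Trigonometric Series*, Vol. I, Chapter VII. Cambridge University Press, 1959.

[15] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[16] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[17] D. Lee. Randomized experiments from non-random selection in U.S. House elections. J. Econometrics, 2008.

[18] D. Eckles, N. Ignatiadis, S. Wager, H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

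[19] P. Ganong, S. Jäger. A permutation test for the regression kink design. JASA, 2018.

[20] A. Drucker. High-confidence predictions under adversarial uncertainty. ACM TOCT, 2013.

[21] M. Qiao, G. Valiant. A theory of selective prediction. COLT, 2019.

[22] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703.

[23] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[24] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. RANDOM, 2012.

## Appendix A: General Tools

### A.1 Standard Facts

We use the Donsker–Varadhan inequality
$$\mathbb E_P\,\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^\phi .\tag{2}$$

We also use the following channel $\mathrm{RR}_{\varepsilon,\delta}$ on a bit $s$. With probability $\delta$, it outputs $(\text{open},s)$. Otherwise it outputs $(\text{closed},s')$, where $s'=s$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $s'=1-s$ otherwise.

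**Fact A.1 ([11, 12]).** *If $R_s(E)\le e^\varepsilon R_{1-s}(E)+\delta$ for all $E$ and both $s$, then a single Markov kernel maps $\mathrm{RR}_{\varepsilon,\delta}(s)$ to $R_s$ for both $s$.*

All arrival laws considered have densities, so we ignore ties and interval endpoints.

### A.2 Proof of Lemma 2.1

Fix $v>0$ and let $\psi(z)=\min\{1,e^{\lambda(z-v)}\}$. Let $W_i$ be $W$ with the term of record $i$ deleted.

Condition on all pairs other than the $i$-th. Then $g_i\psi(W_i)\in[0,1]$ is a post-processing of the release. Its mean $u_s$ when $S_i=s$ does not depend on $B_i$, and DP gives $e^\varepsilon u_0\ge(u_1-\delta)_+$. Since $u_1\le\delta+(u_1-\delta)_+$,
$$a_iu_1-e^\varepsilon b_iu_0\le\delta a_i+(a_i-b_i)(u_1-\delta)_+\le\delta a_i+(1-\delta)(a_i-b_i)_+ .$$

We have $W_i=W-1$ if $i$ is counted in $N_1$, and $W_i=W+c$ if it is counted in $N_0$. Taking expectations and summing over $i$ gives
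$$\mathbb E\big[N_1\psi(W-1)-e^\varepsilon N_0\psi(W+c)\big]\le\beta .$$
The function $\log\psi$ is $\lambda$-Lipschitz, and $e^{\varepsilon+\lambda c}=ce^{-\lambda}$. Hence $\mathbb E[W\psi(W)]\le e^\lambda\beta$. Finally,
$$z\psi(z)\ge v\,\mathbf 1\{z\ge v\}-\lambda^{-1}e^{-\lambda v}$$
for every real $z$. Taking expectations at $z=W$ proves the claim. ∎

## Appendix B: Multiscale Auditing

### B.1 Proof of Theorem 4.1

For $t\in[h,1-h]$, let $J=C_{t+h}\setminus C_{t-h}$ and define
$$K_h(t)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big((\mathbf 1\{T_i\le t\})_{i\in J}\,\big|\,C_{t-h},C_{t+h}\big)\,\Big\|\,\mathrm{Unif}\{0,1\}^J\Big).$$
Set $K_h(t)=0$ for other $t$.

**Step 1: the scales share one budget.** We show that
$$\sum_{h\in\mathcal W}\frac1{2h}\int_0^1K_h(t)\,dt\le nI.\tag{3}$$
Fix $s\in[0,1)$ and let $G_j=(s+2^{-j}\mathbb Z)\cap[0,1]$. Reveal the sets $C_t$ one at a time: first for $t\in G_0$, then for $t\in G_1\setminus G_0$, and so on down to the smallest width. At each step, consider the expected divergence between the conditional laws of the next set under $\nu$ and under the uniform law. By data processing and the chain rule, these nonnegative terms sum to at most $nI$.

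Take $t\in G_j\setminus G_{j-1}$ with $h=2^{-j}$ and $t\in[h,1-h]$. When $C_t$ is revealed, both $C_{t-h}$ and $C_{t+h}$ are known, and no time strictly between $t-h$ and $t+h$ has been used. Under the uniform law, $C_t$ therefore splits $J$ by independent fair bits. This reference law depends on the past only through $(C_{t-h},C_{t+h})$. By convexity of KL, the term for this step is at least $K_h(t)$. Thus
$$\sum_{j:\,2^{-j}\in\mathcal W}\ \sum_{t\in G_j\setminus G_{j-1}}K_{2^{-j}}(t)\le nI .$$
The points of $G_j\setminus G_{j-1}$ have spacing $2h$. Averaging over uniform $s$ gives (3).

**Step 2: false evidence is bounded by divergence.** Let $\ell_h=\min\{m_h,\log(1/P_h)\}$. Condition on $\tau=t\in[h,1-h]$, which leaves the law of $T$ unchanged, and on $(C_{t-h},C_{t+h})$.

If the bits on $J$ were independent and fair, this would be a One-Run experiment for $\mathcal A_t$ with base set $C_{t-h}$. In that experiment,
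$$\mathbb E e^{\ell_h}\le1+\int_1^{e^{m_h}}\frac{dz}z=1+m_h .$$
The release is generated from the bits by the same kernel in the actual experiment and in the fair one. So the divergence between the two experiments equals the divergence between their laws of the bits. By (2),
$$\mathbb E[\ell_h\mid\tau=t]\le K_h(t)+\log(1+m_h).$$
This also holds for the remaining $t$, where $\ell_h=0$.

Integrate over $t$, divide by $m_h=2nh$, and sum over $h$. By (3), $\mathbb EV\le I+\xi$. Since $V\ge0$, Markov's inequality gives validity. ∎

### B.2 Proof of Theorem 4.2

Let $T$ be uniform, and condition on $(\tau,C_\tau,g)$. The times remain independent. They are uniform on $[0,\tau]$ for members and on $(\tau,1]$ for non-members. The numbers of flagged members and flagged non-members are
$$n\tau(\alpha_1+o_P(1))\quad\text{and}\quad n(1-\tau)(\alpha_0+o_P(1)).\tag{4}$$

Choose $c>e^\varepsilon$ with $\omega=(\alpha_1-c\alpha_0)/4>0$. Write $y=y_n\to\infty$, and use all dyadic widths with $y^{1/2}\le m_h\le y^{3/4}$. There are at least $\frac14\log_2y-1$ of them, and $\xi\to0$. With probability tending to one, all the windows lie in $[0,1]$.

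In window $h$, the conditional means of $W$ and $|J_h|$ are $(2\omega+o_P(1))m_h$ and $(1+o_P(1))m_h$. The error terms do not depend on $h$, and both variances are $O(m_h)$. Since $\sum_h1/m_h\to0$, Chebyshev's inequality shows that, with probability tending to one, every window has $W\ge\omega m_h$ and $|J_h|\le2m_h$.

On this event, using $\delta_n\le e^{-y}\le e^{-m_h}$,
$$P_h\le\frac{e^\lambda\delta_nm_h+\lambda^{-1}e^{-\lambda\omega m_h}}{\omega m_h}=O(e^{-\gamma_0m_h}),\qquad\gamma_0=\min\{1,\lambda\omega\}.$$
Hence $V\ge\gamma_0(\frac14\log_2y-1)-o(1)$. This exceeds $\frac14\gamma_0\log y$ for large $n$, so we may take $\gamma=\gamma_0/4$. ∎

## Appendix C: Harmonic Auditing

### C.1 The Conjugate Function Estimate

Let $k=Lw$, with (1) extended to all real $s$. This function is odd and has antiderivative $\frac12\log(1-2r\cos\pi s+r^2)$. Therefore $\int_0^1k=\log\frac{1+r}{1-r}=L$. Its maximum is $\pi r/(1-r^2)=\frac\pi2\sinh L\le e^L$. Since $L\ge1$, we get $w\le n/m$, as claimed in Section 5.

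**Lemma C.1.** *For every probability density $f$ on $[0,1]$ and every $\zeta\in(0,1)$,*
$$\int_0^1\Big(\int_0^1k(s-t)f(t)\,dt\Big)_+ds\le\frac1\zeta\Big(\int_0^1f\log f+\log\frac2{\cos(\pi\zeta/2)}\Big).$$

*Proof.* Let $E\subset[0,1]$ be the set where the inner integral is positive, and put $u(t)=\int_Ek(s-t)\,ds$. The left side equals $\int fu$. On the unit disc, define the analytic function
$$\Phi(z)=\frac\pi2\int_E\frac{e^{\mathrm i\pi s}+z}{e^{\mathrm i\pi s}-z}\,ds .$$
The real part of the integrand is the Poisson kernel, which is positive and has integral 2 over $s\in[0,2]$. Thus $0\le\operatorname{Re}\Phi\le\pi$. Direct computation gives $\operatorname{Im}\Phi(re^{\mathrm i\pi t})=-u(t)$, and $\Phi(0)$ is real.

The function $F=\exp(\mathrm i\zeta(\Phi-\pi/2))$ therefore satisfies $|F(0)|=1$ and
$$\operatorname{Re}F(re^{\mathrm i\pi t})\ge e^{\zeta u(t)}\cos(\pi\zeta/2).$$
The mean value property over $t\in[0,2]$ yields $\int_0^1e^{\zeta u}\le2/\cos(\pi\zeta/2)$. Now apply (2) with $\phi=\zeta u$, comparing $f$ with the uniform density. ∎

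### C.2 Proof of Theorem 5.1

Given $\tau$, the membership–selection pairs are independent. Lemma 2.1 applies with $a_i=\frac mnF_i^-(\tau)$ and $b_i=\frac mnF_i^+(\tau)$, where
$$F_i^\pm(\tau)=\int_0^1w(s)f_i(\tau\pm s)\,ds$$
and $f_i$ is extended by zero. Before truncation at 1, the tail bound is affine in $\beta$, so it can be averaged over $\tau$. Since $\int_0^1F_i^-\le1$, it suffices to prove
$$\frac1n\sum_i\int_0^1(F_i^--F_i^+)_+\,d\tau\le\kappa.\tag{5}$$

**Case 1.** Since $k$ is odd, $F_i^-(\tau)-F_i^+(\tau)=L^{-1}\int k(\tau-t)f_i(t)\,dt$. Apply Lemma C.1 to each $f_i$ with $\zeta=(I+1)/(I+2)$, and use $\cos(\pi\zeta/2)\ge1-\zeta$. The left side of (5) is at most
$$\frac1L\Big(I+\log(2I+4)+\frac{I+\log(2I+4)}{I+1}\Big).$$
The last fraction is at most $3/2$, because $\log(2I+4)\le\log4+I/2$. Since $\log2+3/2<3$, (5) follows.

**Case 2.** Each $f_i$ has total variation at most $2\Gamma$ on the line. Hence
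$$\int_{\mathbb R}\big(f_i(\tau-s)-f_i(\tau+s)\big)_+d\tau=\tfrac12\|f_i(\cdot-s)-f_i(\cdot+s)\|_1\le2\Gamma s .$$
Averaging over $s\in[0,m/n]$ gives (5). ∎

### C.3 Proof of Theorem 5.2

We have $L\sim\log n$, so the correction in Theorem 5.1(1) tends to $\kappa$. Also $w(s)\le\frac{\pi}{2L}\cot(\pi s/2)\le1/(Ls)$, so $\int_0^aw\to1$ for every $a\in(0,1]$.

Condition as in Appendix B.2. By (4), $N_1$ and $N_0$ are sums of independent indicators with means $m(\alpha_1+o_P(1))$ and $m(\alpha_0+o_P(1))$. Hence $W/m\to\alpha_1-c\alpha_0$ in probability. For $c$ near $e^\varepsilon$ this limit is positive, and the p-value converges to
$$\min\Big\{1,\frac{e^\lambda(\delta+\kappa-\delta\kappa)}{\alpha_1-c\alpha_0}\Big\}.$$
As $c\downarrow e^\varepsilon$, we have $\lambda\to0$, so this is below $p$ for a suitable fixed $c$. ∎

## Appendix D: Impossibility Results

Both proofs give a private algorithm *advice* about the arrival times. The advice represents temporal cues that the algorithm can read in the contents and the auditor cannot.

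**Lemma D.1 (Imitation).** *Let $T$ be uniform, let $\Omega$ be jointly distributed with $T$, and let $\tau$ be independent of both. Suppose $\mathrm{Law}(T\mid\Omega)\in\mathcal N$ with probability $1-o(1)$, and that $\mathcal A^\Omega$ satisfies the null for every value of $\Omega$. Then an audit that is $p$-valid over $\mathcal N$ rejects $(\tau,T,\mathcal A^\Omega_\tau(C_\tau))$ with probability at most $p+o(1)$.*

*Proof.* Condition on $\Omega$ and apply validity. ∎

### D.1 Proof of Theorem 6.1

**Achievability.** If $p^\star=1$, reject with probability $p$. Otherwise take $p'\in(p^\star,1)$. By Theorem 5.2, the harmonic audit at level $p'$ has power tending to one. Run it with probability $\min\{1,p/p'\}$, and otherwise do not reject. This audit is $p$-valid. Letting $p'\downarrow p^\star$ gives the lower bound on power.

**Upper bound for $\kappa=0$.** Let $\mathcal B$ run the benchmark with probability $\delta_n/\Delta$ and output a constant otherwise. It is $(\varepsilon,\delta_n)$-DP, so every valid audit has $(\delta_n/\Delta)\cdot\text{power}\le p$. This gives the claim for $\kappa=0$.

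**Advice for $\kappa>0$.** Put $d_n=(\Delta-\delta_n)/(1-\delta_n)$, with limit $d>0$. Fix a positive rational $q<\min\{1,\kappa/d\}$ and an integer $K$ such that $qK$ is an integer.

Divide $[0,1]$ into $K$ equal periods, and let $G$ be the union of $qK$ uniformly chosen periods. Cut each period in $G$ into $M=\lceil n\log n\rceil$ equal cells. Each other period is a single cell. Declare each record *dated* independently with probability $d_n$. The advice consists of $G$, the set of dated records, and their cells.

Given the advice, the times are independent. Their divergence per record is at most
$$\log K+\frac{\#\{i\text{ dated}:T_i\in G\}}n\log M=(dq+o_P(1))\log n .$$
Since $dq<\kappa$, this is at most $I_n$ with probability tending to one.

**The algorithm.** If $\tau\notin G$, run $\mathcal B$. If $\tau\in G$, proceed as follows.

- For a dated record, form $(\text{open},\hat s)$, where $\hat s$ indicates whether its cell begins before $\tau$. This does not use the input.
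- For an undated record, apply $\mathrm{RR}_{\varepsilon,\delta_n}$ to its membership bit.
- Pass each result independently through the kernel of Fact A.1 for $(\varepsilon,\Delta)$.

For every $\tau$, this algorithm is $(\varepsilon,\delta_n)$-DP.

**What the auditor sees.** The event $\tau\in G$ has probability $q$ and is independent of $(\tau,T)$. On this event, every $\hat s$ is correct unless some record shares a cell with $\tau$, which has probability at most $n/M\to0$. Since $d_n+(1-d_n)\delta_n=\Delta$, averaging over the dating coins gives independent $\mathrm{RR}_{\varepsilon,\Delta}$ outputs. The auditor's view is then within $o(1)$ of the benchmark in total variation.

Lemma D.1 now gives
$$\big(q+(1-q)\delta/\Delta\big)\cdot\text{power}\le p+o(1).$$
As $q\uparrow\min\{1,\kappa/d\}$, the coefficient tends to $p^\star$. ∎

### D.2 Proof of Theorem 6.2

Write $y=y_n\ge\log n$. By Lemma D.1, it suffices to imitate the benchmark within $o(1)$ in total variation. Rejecting at random gives the matching power $p$.

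If $y=n$, let the advice locate every record among $n^2$ equal cells. This costs $2\log y$ nats per record. Except with probability $1/n$, it determines all memberships, so an algorithm that ignores its input can run the benchmark.

Now assume $y=\log(1/\delta_n)<n$. The likelihood ratios are bounded, so by Fact A.1 it suffices to imitate independent flips of the membership bits with some fixed probability $\eta\in(0,1/2)$.

**Advice.** Define
$$D=\lceil2+2y/\varepsilon\rceil,\qquad \rho=\min\{n,\,2D\log(n+1)\},\qquad N=\lceil n/\rho\rceil,\qquad M=\lceil y\rho\rceil .$$
Colour the subsets of $[n]$ so that distinct sets within Hamming distance $2D$ get different colours. A greedy colouring $\chi$ needs at most $\min\{2^n,(n+1)^{2D}\}\le e^\rho$ colours.

Divide $[0,1]$ into $N$ equal blocks, each with $M$ equal cells. For every record $i$ and cell $z$, draw an independent uniform label $\phi_i(z)\in[M^2]$. Let $u_i$ be the label that $\phi_i$ gives to the cell containing $T_i$. Say that $i$ *matches* $z$ if $\phi_i(z)=u_i$.

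For a block $Q$, let $O_Q$ be the set of records that match no cell of $Q$. These records do not arrive during $Q$, so $Z_Q=C_t\cap O_Q$ is the same for all $t\in Q$. The advice is
$$\Omega=\big(\phi,\ (u_i)_i,\ (\chi(Z_Q))_Q\big).$$

**Budget.** The table $\phi$ is independent of $T$. Given $\phi$, the rest of the advice is a function of $T$ with at most $M^{2n}e^{N\rho}\le e^{n(2\log M+2)}$ values. With probability at least $1-e^{-n}$, the realized value has probability at least $e^{-n(2\log M+3)}$.

Conditioning a law on an event of probability $a$ produces divergence $\log(1/a)$. The divergence per record is thus at most $2\log M+3$. Since $y\ge\log n$, we have $\rho=O(y^2)$ and $M=O(y^3)$. The cost is $6\log y+O(1)\le I_n$ for large $n$.

**A private decoder.** Let $Q$ be the block containing $\tau$. On input $C$, look for a set $Z$ of colour $\chi(Z_Q)$ at distance $j<D$ from $C\cap O_Q$. There is at most one. If it exists, output it with probability $1/(1+e^{\varepsilon(j-D/2)})$. In all other cases, output $\bot$.

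Consider two adjacent inputs.

- If both find a set, the two sets are within distance $2D-1$, so they coincide. The distances $j$ differ by at most 1, and each output probability changes by a factor of at most $e^\varepsilon$.
- If only one finds a set, its distance is $D-1$. The output laws then differ in total variation by at most $e^{-\varepsilon(D/2-1)}\le\delta_n$.
- If neither finds a set, the outputs agree.

The decoder is therefore $(\varepsilon,\delta_n)$-DP. On the actual input $C_\tau$ we have $j=0$, so it outputs $Z_Q$ with probability at least $1-\delta_n$.

**Post-processing.** If the decoder outputs $\bot$, release a constant. Otherwise form guesses $\hat S_i$ as follows. For $i\in O_Q$, set $\hat S_i=\mathbf 1\{i\in Z\}$. For $i\notin O_Q$, set $\hat S_i=1$ exactly when $i$ matches a cell of $Q$ no later than the cell of $\tau$.

**What the auditor sees.** At a cost of $\delta_n$ in total variation, replace the decoder's output by $Z_Q$. Given $(T,\tau)$, each $\hat S_i$ is then a function of $\phi_i$ alone, so the guesses are independent.

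- If $T_i\notin Q$, the record matches each cell of $Q$ independently with probability $M^{-2}$. Its guess is obtained from $S_i$ by a binary channel $H_\tau$ that depends only on $\tau$ and has both error probabilities at most $1/M$.
- If $T_i\in Q$ but is outside the cell of $\tau$, its guess is correct unless it matches a second cell of $Q$. The law of the guess is therefore within $1/M$ of the output of $H_\tau$.

The expected number of records in $Q$ is at most $\rho$. The expected number in the cell of $\tau$ is at most $\rho/M\le1/y$. Altogether, the law of $(\tau,T,\hat S)$ is within $\delta_n+2/y=o(1)$ of the law obtained by applying $H_\tau$ independently to all membership bits.

Finally, let $H$ be the transition matrix of a flip with probability $\eta$. The matrix $H_\tau$ tends to the identity uniformly in $\tau$, and $H$ has positive entries. So $H_\tau^{-1}H$ is a stochastic matrix for large $n$. Applying it independently to the guesses gives the required flips, up to $o(1)$ in total variation. Everything after the decoder is post-processing that uses only $\tau$ and $\Omega$, so the whole algorithm is $(\varepsilon,\delta_n)$-DP. ∎
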